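\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\op}{o_{\mathrm{p}}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eh}{\widehat e}
\newcommand{\et}{\widetilde e}
\newcommand{\rh}{\widehat\rho}
\newcommand{\ih}{{\hat\imath}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal rates for tail allocation in conformal prediction intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At high coverage, the length of a two-sided prediction interval depends on how
its miscoverage $\alpha$ is shared between the tails. For regularly varying
tails, Wang (2026) showed that minimizing fitted width is first-order optimal,
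in probability, among separately calibrated allocations. We strengthen this to
an optimal rate in expected length against all valid intervals, including
randomized intervals that know the response distribution. Let $k$ be $\alpha$
times the smaller of the fitting and calibration sample sizes. A jointly
calibrated allocation has finite-sample coverage and relative excess expected
length $o(k^{-1/2})$, however slowly $k$ diverges. No density, moment or
second-order tail condition is needed. The result covers any lower tail that
is negligible relative to a regularly varying upper tail, and any two tails in
max-domains of attraction with indices above $-1$. For smooth tails the rate
is $O(k^{-2/3})$. Neither rate can be improved, even when the tail parameters
are known. The fitted-width rule misses the first rate at every distribution
covered by its optimality theorem, and can fail at first order when the growth
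restriction in that theorem is dropped. With covariates and proportional
tails, we identify and attain the optimal first-order length when the dominant
direction varies over the population.
\end{abstract}

\noindent
\textbf{Keywords:} Conformal prediction; Excess mass; Extreme value theory;
Lower bound; Regular variation; Tail allocation.

\section{Introduction}
\label{sec:introduction}

A prediction interval with small miscoverage $\alpha$ has its endpoints in the
tails of the response distribution. Few observations fall there, and a small
error in a tail probability can move an endpoint a long way. Length therefore
depends both on how $\alpha$ is shared between the tails and on which endpoint
absorbs the sampling error of calibration. We determine how closely a valid
interval can approach the smallest possible expected length when $\alpha$
decreases with the sample size.

Split conformal methods supply finite-sample validity
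\citep{vovk2005}, and they allow the two endpoints to be calibrated at
different levels \citep{romano2019,cuonzo2026}. \citet{wang2026} calibrates the
endpoints separately and selects the allocation of smallest fitted width.
Suppose that the upper quantile $U(\alpha)$ is regularly varying with index
$-\xi<0$ and that $\gamma$ is the limiting ratio of the lower to the upper
tail scale. The optimality theorem of that paper (Theorem 2, or Theorem 1(b) in
the revised version) states that the selected interval has length
$\{g^\ast+\op(1)\}U(\alpha)$ and asymptotically gives the fraction $c^\ast$ of
$\alpha$ to the upper tail, where
\begin{equation}
\label{eq:constants}
c^\ast=\{1+\gamma^{1/(1+\xi)}\}^{-1},\qquad
g^\ast=\{1+\gamma^{1/(1+\xi)}\}^{1+\xi}.
\end{equation}
It also states that no calibration-independent allocation has a smaller
constant. When $\gamma=0$, the theorem requires a polynomial gap between the
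tails and a restriction on the growth of the calibration sample.

At a fixed level, the empirical shortest interval has a root-$n$ length and a
cube-root location \citep{grubel1988,kim1990}, and \citet{frey2013} studies its
coverage as a prediction interval. Conformal histograms and length-minimizing
procedures come with oracle comparisons at a fixed level
\citep{sesia2021,kiyani2024,yang2025,lebars2025}, and \citet{ohn2026} gives a
minimax theory for highest-density sets under smoothness and compact support.
The bounds of \citet{yao2026} track $\alpha$, but concern equal-tail intervals
for bounded responses and vanish only when $n\alpha^2\to\infty$. None of these
results gives the attainable accuracy of tail allocation. How much longer than
the oracle must a valid interval be if only first-order tail regularity is
assumed?

We work with the smallest expected length $W(\alpha)$ of a valid random
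interval and with its negative slope $\lambda(\alpha)$, which is the price of
coverage in units of length. The function $W$ is convex even when the quantile
function is rough. Fitting both endpoints at a common price reproduces this
convexity in the sample. Calibrating the price makes the leading fluctuation of
length have almost zero mean, so that only a curvature term remains.

Let $n$ and $m$ be the fitting and calibration sizes, and put
$k=\min(n,m)\alpha$. The resulting interval $\widehat C$ satisfies
\[
W(\alpha)\le\E|\widehat C|\le W(\alpha)\{1+o(k^{-1/2})\}
\]
whenever $\lambda$ is regularly varying with negative index. This condition
holds in both branches of \citet{wang2026}, where
$W(\alpha)\sim g^\ast U(\alpha)$, without the polynomial gap or the growth
restriction. It also holds for Gumbel-domain tails and for bounded tails with
index above $-1$. The remainder is $O(k^{-2/3})$ for smooth tails, and both
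remainders are best possible among all valid procedures. A new construction is
needed: under the conditions of \citet{wang2026}, the excess length of every
separately calibrated allocation can decay arbitrarily slowly.

The construction uses one auxiliary randomization. It keeps finite-sample
bounds on total miscoverage and on each tail error, although the two
tail-specific levels sum to $\alpha\{1+\op(1)\}$ instead of exactly $\alpha$.
It also extends to covariates, where it provides the localized allocation and
compatible calibration called for in the discussion of \citet{wang2026}.

\section{Jointly calibrated tail allocation}
\label{sec:method}

\subsection{Construction and coverage}
\label{sec:construction}

Intervals are closed and may be empty, and $|I|$ is the length of $I$. Let
$e_L(I)$ and $e_U(I)$ be the probabilities that a response falls below and
above $I$, and let $e=e_L+e_U$. For the empty interval set $e_L=e_U=1/2$.
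Empirical versions carry a hat for the fitting sample and a tilde for the
calibration sample. Assume $\alpha\le1/12$ and $k\ge16$, and put
\[
K=\lceil2n\alpha\rceil,\quad
\ell=\lceil(m+1)\alpha k^{-2/3}\rceil,\quad
h=\lfloor(m+1)\alpha\rfloor-2\ell,\quad
\zeta=k^{-1/4}.
\]
Then $1\le h\le m\alpha$.

The first step fits a path of allocations. The candidates are the intervals
$[Y^{\rm fit}_{(a+1)},Y^{\rm fit}_{(n-b)}]$ with $0\le a,b\le K$. For each
price $\mu>0$, take the smallest $a$ and $b$ that minimize
\begin{equation}
\label{eq:criterion}
Y^{\rm fit}_{(n-b)}-Y^{\rm fit}_{(a+1)}+\mu(a+b)/n .
\end{equation}
The criterion separates in $a$ and $b$, and both minimizers are nonincreasing
in $\mu$. The selected intervals thus form a chain
$I_0\subset\cdots\subset I_M$. By continuity in $\mu$, two consecutive members
both minimize \eqref{eq:criterion} at the price where one replaces the other.
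Criterion \eqref{eq:criterion} is an excess-mass criterion
\citep{polonik1995}, and in each tail its solutions are knots of a
\citet{grenander1956} estimator.

The second step is nested conformal calibration \citep{gupta2022}. Set
$I_{-1}=\emptyset$ and $I_{M+1}=\R$. Let $R_i$ count the calibration responses
outside $I_i$, and let $\ih=\min\{i:R_i<h\}$. Define $C^0=I_\ih$ with
probability
\[
\widehat p=(R_{\ih-1}+1-h)/(R_{\ih-1}+1-R_\ih),
\]
and $C^0=I_{\ih-1}$ otherwise.

The third step clips the endpoints. Let $I^\dagger$ be the last member of the
chain with $\eh\ge(1+\zeta)\alpha$, or $I_0$ if there is none. For
$j\in\{L,U\}$, put $\widehat\alpha_j=\eh_j(I^\dagger)+\zeta\alpha$ and
$h_j=\lfloor(m+1)\widehat\alpha_j\rfloor$. These depend only on the fitting
sample, and $\ell\le h_j\le(m+1)/4$. With
\[
H^-=[Y^{\rm cal}_{(h_L)},Y^{\rm cal}_{(m+1-h_U)}],\qquad
H^+=[Y^{\rm cal}_{(\ell)},Y^{\rm cal}_{(m+1-\ell)}],
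\]
the reported interval is
\begin{equation}
\label{eq:interval}
\widehat C=\operatorname{conv}(C^0\cup H^-)\cap H^+ .
\end{equation}
It is nonempty and bounded, and it involves no estimate of a tail parameter.

\begin{proposition}
\label{prop:validity}
Suppose that, given the fitting sample, the calibration responses and
$Y_{\rm new}$ are exchangeable. Then, given the fitting sample,
$\pr(Y_{\rm new}\notin\widehat C)\le\alpha$ and
\[
\pr(Y_{\rm new}>\sup\widehat C)\le\widehat\alpha_U,\qquad
\pr(Y_{\rm new}<\inf\widehat C)\le\widehat\alpha_L .
\]
\end{proposition}

For the proof, let $\tau$ be an independent uniform variable and set
$p(y)=\{(1-\tau)R_i+\tau(R_{i-1}+1)\}/(m+1)$ for $y\in I_i\setminus I_{i-1}$.
This is the smoothed conformal $p$-value for the score $i$ \citep{vovk2005}.
Hence $p(Y_{\rm new})$ is uniform given the $\sigma$-field $\mathcal A$
generated by the fitting sample and the unordered collection of calibration and
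test responses. The inequality $p(y)>h/(m+1)$ holds almost surely for $i<\ih$,
fails for $i>\ih$, and has probability $\widehat p$ for $i=\ih$. We may thus
realize $C^0$ as $\{y:p(y)>h/(m+1)\}$, which gives
\begin{equation}
\label{eq:exact}
\pr(Y_{\rm new}\notin C^0\mid\mathcal A)=h/(m+1).
\end{equation}
The interval $H^+$ misses with probability at most $2\ell/(m+1)$, and $H^-$
misses on side $j$ with probability at most $h_j/(m+1)$. The claims follow
because $\widehat C$ contains both $C^0\cap H^+$ and $H^-$.

\subsection{The oracle length and the price of coverage}
\label{sec:oracle}

From now on, the observations are independent draws from a continuous
distribution $F$. A random interval $C$, independent of $Y_{\rm new}$, is called
valid if $\E\{e(C)\}\le\alpha$. For $0\le s\le1$, define
\[
W(s)=\inf[\,\E|C|:\E\{e(C)\}\le s\,].
\]
The infimum ranges over all random intervals, which may depend on $F$. In
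particular, $W(s)$ is at most the length of the shortest population interval.
Mixing shows that $W$ is convex and nonincreasing, as in \citet{barber2021}.
Put
\[
\lambda(s)=-W'(s+),\qquad A(s)=s\lambda(s),\qquad
\Ex(C)=\frac{\E|C|-W(\alpha)}{A(\alpha)} .
\]
Thus $\Ex(C)$ measures excess length by the fraction of $\alpha$ that would buy
the same length at the oracle price.

Let $\phi(\mu)=\inf_I\{|I|+\mu e(I)\}$, and let $J_\mu$ denote any minimizer,
called $\mu$-optimal. Minimizers exist for large $\mu$. Write
$J=J_{\lambda(\alpha)}$, and call $c_\alpha=e_U(J)/e(J)$ the oracle allocation.
Lemma \ref{lem:duality} below shows that
$\phi\{\lambda(\alpha)\}=W(\alpha)+A(\alpha)$, so every interval satisfies
\begin{equation}
\label{eq:identity}
\frac{|I|-W(\alpha)}{A(\alpha)}=\Delta(I)+1-\frac{e(I)}{\alpha},\qquad
\Delta(I)=\frac{|I|+\lambda(\alpha)e(I)-\phi\{\lambda(\alpha)\}}{A(\alpha)}\ge0 .
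\end{equation}
This is the interval counterpart of the decomposition of excess volume into
excess mass and coverage error; see \citet[Lemma 3.1]{ohn2026}.

\section{Excess length and its optimal rate}
\label{sec:theory}

\subsection{Tail classes}
\label{sec:classes}

Our basic condition is that $\lambda$ is positive near zero and, for some
$\xi>-1$,
\begin{equation}
\label{eq:R}
\lambda(ts)/\lambda(s)\to t^{-1-\xi}\quad(s\downarrow0)
\qquad\text{for every }t>0. \tag{R}
\end{equation}
Since $W(\alpha)\ge\alpha\lambda(2\alpha)$, it implies
$A(\alpha)=O\{W(\alpha)\}$, so a bound on $\Ex$ also bounds relative excess
length. The faster rate uses the further condition that, for some $L_0\ge1$ and
all sufficiently small $s<s'$,
\begin{equation}
\label{eq:S}
(s'/s)^{1/L_0}\le\lambda(s)/\lambda(s')\le(s'/s)^{L_0}. \tag{S}
\end{equation}

Let $Q_U(s)$ and $Q_L(s)$ be the $(1-s)$-quantiles of $Y$ and $-Y$. As in
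\citet{wang2026}, write $U=Q_U$ and $D(s)=\{-F^{-1}(s)\}_+$. Tail $j$ is in the
max-domain of attraction with index $\xi_j$ when, for some positive function
$a_j$,
\begin{equation}
\label{eq:doa}
\{Q_j(ts)-Q_j(s)\}/a_j(s)\to(t^{-\xi_j}-1)/\xi_j\quad(s\downarrow0)
\qquad\text{for every }t>0.
\end{equation}
The limit is read as $-\log t$ if $\xi_j=0$. The convergence is then locally
uniform, and $a_j$ is regularly varying with index $-\xi_j$
\citep[Theorem 1.1.6 and Appendix B.2]{dehaan2006}.

\begin{proposition}
\label{prop:classes}
(a) If $U$ is regularly varying with index $-\xi<0$ and
$D(s)/U(s)\to\gamma\in[0,\infty)$, then \eqref{eq:R} holds. With the constants
in \eqref{eq:constants},
\[
W(\alpha)\sim g^\ast U(\alpha),\qquad A(\alpha)\sim\xi W(\alpha),\qquad
c_\alpha\to c^\ast .
\]
(b) If both tails satisfy \eqref{eq:doa} with $\xi_L,\xi_U>-1$, then
\eqref{eq:R} holds with $\xi=\max(\xi_L,\xi_U)$.

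\noindent
(c) Suppose in (b) that, near zero, each $Q_j$ is twice continuously
differentiable with $Q_j'<0$, and that $-sQ_j''(s)/Q_j'(s)$ lies between two
positive constants. Then \eqref{eq:S} also holds.
\end{proposition}

For $\gamma=0$, \citet{wang2026} additionally assumes
\begin{equation}
\label{eq:side}
|F^{-1}(s)|=O(s^{-\xi_L}),\qquad (m+1)^{\xi_L}=o\{U(\alpha)\}
\qquad\text{for some }\xi_L\in[0,\xi).
\end{equation}
Part (a) needs neither requirement. Part (b) needs no limit for the ratio of
the tail scales, so $c_\alpha$ may oscillate. The Student, Gaussian, Laplace
and lognormal distributions satisfy (c).

\subsection{Attainment of the oracle length}
\label{sec:main}

Let $F$ be fixed, and let $\alpha\to0$ and $k\to\infty$. No other relation
between $n$, $m$ and $\alpha$ is imposed.

\begin{theorem}
\label{thm:main}
Suppose that \eqref{eq:R} holds.

\noindent
(a) The interval \eqref{eq:interval} satisfies
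\[
0\le\Ex(\widehat C)=o(k^{-1/2}),
\]
and $\Ex(\widehat C)=O(k^{-2/3})$ if \eqref{eq:S} also holds. Its tail-specific
levels satisfy $\widehat\alpha_U/\alpha=c_\alpha+\op(1)$ and
$\widehat\alpha_L/\alpha=1-c_\alpha+\op(1)$.

\noindent
(b) For any valid random intervals with $\Ex(C)\to0$, the quantities
\[
\frac{e_U(C)}{\alpha}-c_\alpha,\qquad
\frac{e_L(C)}{\alpha}-(1-c_\alpha),\qquad
\frac{|C|-W(\alpha)}{A(\alpha)}
\]
tend to zero in $L^1$.
\end{theorem}

In the setting of Proposition \ref{prop:classes}(a), the theorem gives
$|\widehat C|/U(\alpha)\to g^\ast$ in $L^1$ for every $\xi>0$, including
responses without a mean. Every valid interval has expected length at least
$\{1-o(k^{-1/2})\}\E|\widehat C|$, and any that attains the constant $g^\ast$
must divide its errors in the proportion $c^\ast$. The rate refers to the exact
benchmark $W(\alpha)$; regular variation alone gives no rate for its
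approximation by $g^\ast U(\alpha)$. For light tails, $\Ex$ measures length on
a finer additive scale. A standard Gaussian response, for instance, has
$A(\alpha)\sim\{2/\log(1/\alpha)\}^{1/2}$.

Identity \eqref{eq:identity} shows how the rate can be faster than $k^{-1/2}$,
the relative accuracy of an empirical tail probability. The coverage term
fluctuates on that scale, but \eqref{eq:exact} makes its mean $O(k^{-2/3})$.
The term $\Delta$ is controlled by increments of the fitting empirical process
between nearly optimal intervals. Both optimal endpoints move outward as the
price rises, so a small change in total miscoverage forces a small change in
each tail. Condition \eqref{eq:R} therefore localizes the two endpoints without
any smoothness of $F$.

Randomization can shorten intervals on average by occasionally returning a
useless set \citep{min2026}. Part (b) shows that this is not the source of the
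gain here, since the realized length and both conditional tail errors
concentrate at their oracle values.

\subsection{Sharpness over all valid intervals}
\label{sec:sharpness}

Fix $\xi>-1$ and positive $c_L,c_U$ with $c_L+c_U=1$. Let $\mathcal F$ consist
of the continuous distributions for which each $Q_j$ is locally Lipschitz on
$(0,1/2]$ and $-Q_j'(s)\sim(s/c_j)^{-1-\xi}$ as $s\downarrow0$ through points
of differentiability. All of them satisfy \eqref{eq:R}. For $\xi>0$ they belong
to the comparable-tail branch of \citet{wang2026}, with
$\gamma=(c_L/c_U)^{1+\xi}$.

Let $\alpha=\alpha_N\to0$ with $N\alpha\to\infty$. Consider any possibly
randomized intervals $C_N$, computed from $N$ observations, that are valid
under every $F\in\mathcal F$. They need not split the data or be valid outside
$\mathcal F$, and they may use $\xi$, $c_L$ and $c_U$.

\begin{theorem}
\label{thm:lower}
(a) For every positive sequence $\varepsilon_N\to0$, there is an
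$F\in\mathcal F$ under which $\Ex(C_N)\ge\varepsilon_N(N\alpha)^{-1/2}$ for
infinitely many $N$.

\noindent
(b) There is an $F\in\mathcal F$ satisfying \eqref{eq:S} under which
$\limsup_N(N\alpha)^{2/3}\Ex(C_N)>0$.
\end{theorem}

An even split gives $k\sim N\alpha/2$, so both rates in Theorem \ref{thm:main}
are best possible. The unfavorable distribution does not change with $N$. It is
built by displacing the optimal allocation along a sparse sequence of levels,
each time in a direction that the data cannot reliably identify.

\subsection{Comparison with separate calibration}
\label{sec:comparison}

For $\alpha_U=c\alpha$ and $\alpha_L=(1-c)\alpha$, the interval of
\citet{wang2026} has endpoints
\[
\min\{Y^{\rm fit}_{(\lceil n\alpha_L\rceil)},
Y^{\rm cal}_{(\lfloor(m+1)\alpha_L\rfloor)}\},\qquad
\max\{Y^{\rm fit}_{(\lceil n(1-\alpha_U)\rceil)},
Y^{\rm cal}_{(m+1-\lfloor(m+1)\alpha_U\rfloor)}\}.
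\]
Its signed variant keeps only the calibration order statistics. The
fitted-width interval $C^{\rm FW}$ uses the fraction $\widehat c$ that minimizes
the distance between the two fitting order statistics. The minimum is over a
grid of vanishing mesh in the range $\alpha_L,\alpha_U\ge1/(m+1)$, with both
ends included. Take $n=m$, with $\alpha\to0$ and $k\to\infty$.

\begin{proposition}
\label{prop:comparison}
(a) For every $F$ in Proposition \ref{prop:classes}(a), subject to
\eqref{eq:side} if $\gamma=0$,
$\liminf k^{1/2}\Ex(C^{\rm FW})\ge(c^\ast/\pi)^{1/2}$.

\noindent
(b) For every $\xi>0$ and $\varepsilon_n\to0$, there is such an $F$ for which,
for infinitely many $n$, the separately calibrated interval has
$\Ex\ge\varepsilon_n$ under every allocation rule.

\noindent
(c) There is an $F$ with $U(s)\sim1/s$ and $D(s)=O(s^{-3/4})$ for which, at
$\alpha=n^{-2/3}$, the ratio $|C^{\rm FW}|/U(\alpha)$ is not bounded in
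probability.

\noindent
Parts (b) and (c) also hold for the signed variant.
\end{proposition}

In (a), taking the outer of two order statistics leaves part of $\alpha$
unused. In (b) and (c), calibration pushes an endpoint across a gap in the
support. Theorem \ref{thm:main} applies in all three cases. Table
\ref{tab:comparison} collects the differences.

\begin{table}[ht]
\caption{Guarantees for the two constructions when $n=m$.}
\label{tab:comparison}
\centering
\small
\begin{tabular}{lll}
\toprule
& Fitted-width rule & Interval \eqref{eq:interval}\\
\midrule
Tail index & $\xi>0$ & $\xi>-1$\\
Dominant upper tail & Requires \eqref{eq:side} & Requires $D=o(U)$\\
Competitors & Separately calibrated allocations & All valid intervals\\
Convergence of length & In probability & In $L^1$\\
Excess length & No rate in general & $o(k^{-1/2})$, optimal\\
Excess for smooth tails & At least of order $k^{-1/2}$ & $O(k^{-2/3})$, optimal\\
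Sum of tail levels & $\alpha$ & $\alpha\{1+\op(1)\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Covariates and varying tail dominance}
\label{sec:covariates}

Let $X$ have any distribution on $[0,1]^{d_X}$, and let $Y$ have a continuous
distribution. Suppose that the $(1-s)$-quantile $\bar U(s)$ of $|Y|$ is
regularly varying with index $-\xi<0$, and that
\begin{equation}
\label{eq:proportional}
\pr(\pm Y>t\mid X)/\pr(|Y|>t)\to a_\pm(X)\quad\text{in }L^1\quad(t\to\infty).
\end{equation}
This is a two-sided form of the proportional-tail model of
\citet{einmahl2016}. The functions $a_\pm$ need only be measurable, and either
may vanish on part of the covariate space. Put $\kappa=\xi/(1+\xi)$ and
$\Lambda=\E\{a_+(X)^\kappa+a_-(X)^\kappa\}$.

Divide the cube into $T$ congruent dyadic cells, where $T\to\infty$ and
$T\le k^{1/8}$. A candidate band is constant on each cell and contains zero.
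Each of its $2T$ endpoints is zero or a fitting response of the cell, and has
at most $K$ fitting responses of the cell beyond it. Its weighted length is the
sum of the cell lengths, each multiplied by $T^{-2}$ plus the fitting
proportion of the cell. The widest minimizers of weighted length plus $\mu\eh$
form a chain as $\mu$ varies. Calibrate this chain as in Section
\ref{sec:construction}, and report $\widehat C(x)=C^0(x)\cap H^+$. The proof of
Proposition \ref{prop:validity} gives marginal coverage at least $1-\alpha$.

\begin{theorem}
\label{thm:covariates}
As $\alpha\to0$ and $k\to\infty$, every random interval-valued band $C$ that is
independent of the test pair and has marginal coverage at least $1-\alpha$
satisfies $\liminf\E|C(X_{\rm new})|/\bar U(\alpha)\ge\Lambda^{1+\xi}$.
Moreover, $\E|\widehat C(X_{\rm new})|/\bar U(\alpha)\to\Lambda^{1+\xi}$.
\end{theorem}

For constant $a_\pm$ with $a_+>0$, the optimal length reduces to
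$g^\ast U(\alpha)$. For two equally likely mirror-image groups with opposite
dominant tails, $\Lambda=1$. One pooled calibration then avoids the factor
$2^\xi$ that \citet{wang2026} proves for a global allocation. In general the
optimal band lets conditional miscoverage vary with $x$, as marginal validity
permits.

\section{Discussion}
\label{sec:discussion}

First-order tail regularity gives no rate for the approach of a quantile
function to its limit shape. It nevertheless determines the rate at which a
valid interval can approach the oracle length. Convexity of $W$ removes local
roughness, and exact calibration removes the linear term in
\eqref{eq:identity}.

Several questions remain. The lower bounds use tails of comparable scale, and
faster rates may be available for smooth distributions with one dominant tail.
We have not found the best constant at the rate $k^{-2/3}$, and the covariate
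result is of first order only. The length results are asymptotic and do not
cover bounded $k$. The choices of $\ell$ and $\zeta$ suit the proofs and have
not been studied numerically.

\section*{Supplementary Material}

We write $x\lesssim y$ for $x=O(y)$, and $x\asymp y$ when this holds in both
directions. Functions of intervals are extended to mixtures by averaging.
Potter's bound, Karamata's theorem and asymptotic inversion of regularly
varying functions are used as in \citet[Section 1.5]{bingham1987}.

\subsection*{S1\quad Preliminary lemmas}

Fix a median $\theta$ of $F$. For an interval containing $\theta$, let $r_j(I)$
be the distance from $\theta$ to endpoint $j$. Comparison with fixed intervals
shows that $\phi(\mu)=o(\mu)$ as $\mu\to\infty$.

\begin{lemma}
\label{lem:duality}
The following hold for all sufficiently large $\mu$.

\noindent
(i) A $\mu$-optimal interval exists. Any such interval contains $\theta$ and
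minimizes $r_j+\mu e_j$ for each $j$. If $\mu<\mu'$, then
$J_\mu\subseteq J_{\mu'}$.

\noindent
(ii) For $0<s<1$, $\{\mu-\lambda(s)\}\{e(J_\mu)-s\}\le0$.

\noindent
(iii) If $\mu=\lambda(s)$, then $\phi(\mu)=W(s)+\mu s$, and some mixture
$\rho_s$ of two $\mu$-optimal intervals has $e(\rho_s)=s$ and $|\rho_s|=W(s)$.
\end{lemma}

\begin{proof}
An interval that omits $\theta$ has criterion at least $\mu/2>\phi(\mu)$. For
the other intervals the criterion is a sum of two continuous coercive
functions, one of each endpoint. Adding the optimality inequalities at $\mu$
and $\mu'$ gives $e_j(J_{\mu'})\le e_j(J_\mu)$. Optimality at $\mu$ then gives
$r_j(J_\mu)\le r_j(J_{\mu'})$. This proves (i).

For any $I$, convexity gives
$|I|\ge W\{e(I)\}\ge W(s)-\lambda(s)\{e(I)-s\}$. Averaging the definition of
$\phi$ over a random interval gives $\phi(\mu)\le W(s)+\mu s$. With $I=J_\mu$,
these two inequalities yield (ii) and the first claim of (iii). Now let $\mu'$
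approach $\mu=\lambda(s)$ from above and from below. By (i), (ii) and
continuity of $F$, the intervals $J_{\mu'}$ converge to $\mu$-optimal intervals
with $e\le s$ and $e\ge s$, respectively. The mixture of these with $e=s$ has
length $\phi(\mu)-\mu s=W(s)$.
\end{proof}

Under \eqref{eq:R}, $\lambda(s)\to\infty$. Applying (ii) at levels $xs$, with
$x$ on either side of $t^{-1/(1+\xi)}$, gives
\begin{equation}
\label{eq:inverse}
e(J_{t\lambda(s)})/s\to t^{-1/(1+\xi)}\qquad(s\downarrow0),
\end{equation}
uniformly over the choice of minimizer. Abbreviate $\lambda=\lambda(\alpha)$
and $A=A(\alpha)$ when no argument is shown, and define
\[
d(I)=\alpha^{-1}\sum_j|e_j(I)-e_j(J)|,\qquad
\eta(\delta)=\alpha^{-1}\{e(J_{(1-\delta)\lambda})-e(J_{(1+\delta)\lambda})\}.
\]
By \eqref{eq:inverse} and monotonicity in $\delta$, $\eta(\delta)\to0$ whenever
$\alpha$ and $\delta$ both tend to zero. Under \eqref{eq:S}, part (ii) gives
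$\eta(\delta)\le(1-\delta)^{-L_0}-(1+\delta)^{-L_0}\lesssim\delta$ for
$\delta\le1/4$.

\begin{lemma}
\label{lem:margin}
Under \eqref{eq:R}, for all sufficiently small $\alpha$, every interval $I$ and
every $0<\delta\le1/4$ satisfy $\Delta(I)\ge\delta\{d(I)-\eta(\delta)\}$.
\end{lemma}

\begin{proof}
If $\theta\notin I$, then $\alpha\Delta(I)\ge1/2-o(1)$ and
$\alpha d(I)\le1+o(1)$, which suffices. Otherwise $\Delta=\Delta_L+\Delta_U$,
where $A\Delta_j$ is the excess of $r_j+\lambda e_j$ over its minimum. For
large $\mu$,
\begin{align*}
A\Delta_j(I)&\ge r_j(I)+\lambda e_j(I)-r_j(J_\mu)-\lambda e_j(J_\mu)\\
&\ge(\lambda-\mu)\{e_j(I)-e_j(J_\mu)\}.
\end{align*}
Taking $\mu=(1\pm\delta)\lambda$ shows that $\alpha\Delta_j(I)/\delta$ is at
least the distance from $e_j(I)$ to
$[e_j(J_{(1+\delta)\lambda}),e_j(J_{(1-\delta)\lambda})]$. This range contains
$e_j(J)$, and the two ranges have total length $\alpha\eta(\delta)$. Sum over
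$j$.
\end{proof}

\begin{lemma}
\label{lem:empirical}
Let $G_n$ be the empirical distribution function of $n$ independent uniform
variables. For $0<\vartheta\le1$ and $x>0$,
\[
\pr\Big[\sup_{0\le t\le1}\{|G_n(t)-t|-\vartheta t\}>x\Big]
\le4\exp(-n\vartheta x).
\]
In particular,
$\pr\{\sup_{t\le3\alpha}|G_n(t)-t|>z\alpha\}\le4\exp(-n\alpha z^2/12)$ for
$0<z\le1$.
\end{lemma}

\begin{proof}
Let $\Pi$ be a Poisson process of rate $n$. Since
$\exp(\pm\vartheta)-1\mp\vartheta\le\vartheta^2$, the processes
$\exp[\vartheta\{\pm(\Pi(t)-nt)-\vartheta nt\}]$ are supermartingales. Each of
the events $\sup_{t\le1}\{\pm(\Pi(t)-nt)-\vartheta nt\}>nx$ thus has
probability at most $\exp(-n\vartheta x)$. One event is preserved by adding
points and the other by deleting points. Because $n$ is a median of $\Pi(1)$,
conditioning on $\Pi(1)=n$ at most doubles each probability. For the last claim
take $\vartheta=z/6$ and $x=z\alpha/2$.
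\end{proof}

By the probability integral transform, Lemma \ref{lem:empirical} applies to the
empirical frequencies of intervals that extend in one direction from a fixed,
possibly infinite, point. It also applies after these events are intersected
with a fixed covariate cell.

\subsection*{S2\quad Proof of Proposition \ref{prop:classes}}

Write $s_j(\mu)=e_j(J_\mu)$. Then $s_j\le\phi(\mu)/\mu\to0$, and by Lemma
\ref{lem:duality}(i), $s_j$ minimizes $Q_j(s)+\mu s$ over $0\le s<1/2$.

Suppose that tail $j$ satisfies \eqref{eq:doa} with $\xi_j>-1$. Choose
$\sigma=\sigma(\mu)$ with $a_j(\sigma)/\sigma\sim\mu$; this function is
regularly varying with index $-1/(1+\xi_j)$. The function
\[
\Psi_\mu(t)=\{Q_j(t\sigma)-Q_j(\sigma)+\mu\sigma(t-1)\}/a_j(\sigma)
\]
is nonpositive at $t=s_j/\sigma$. It converges locally uniformly on
$(0,\infty)$ to $\Psi(t)=(t^{-\xi_j}-1)/\xi_j+t-1$, which is positive for
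$t\ne1$ and has $\Psi(0+)>0$. For a small fixed $t_0$, monotonicity of $Q_j$
gives $\Psi_\mu(t)\ge\Psi_\mu(t_0)-2t_0>0$ on $[0,t_0]$ for large $\mu$. For
$t\ge2$ with $t\sigma$ small, summing dyadic increments and using Potter's
bound gives $Q_j(\sigma)-Q_j(t\sigma)\lesssim t^\chi a_j(\sigma)$, where
$\max(0,-\xi_j)<\chi<1$. Hence $\Psi_\mu(t)>0$ for all such $t$ beyond a fixed
constant. It follows that $s_j\sim\sigma$. Thus $s_j$ is regularly varying with
index $-1/(1+\xi_j)$, and
\begin{equation}
\label{eq:foc}
a_j(s_j)/s_j\sim\mu .
\end{equation}

In case (b), $e(J_\mu)=s_L+s_U$ is therefore positive and regularly varying
with index $-1/(1+\xi)$. Lemma \ref{lem:duality}(ii) gives
$\lambda(s)\to\infty$ and
$e(J_{(1+\epsilon)\lambda(s)})\le s\le e(J_{(1-\epsilon)\lambda(s)})$ for every
$\epsilon\in(0,1)$ and small $s$. So $e(J_{\lambda(s)})\sim s$, and asymptotic
inversion proves \eqref{eq:R}.

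In case (a), we may take $a_U=\xi U$. If $\gamma>0$, then $Q_L\sim\gamma U$ and
we may take $a_L=\xi\gamma U$, so \eqref{eq:foc} gives
$s_L/s_U\to\gamma^{1/(1+\xi)}$. If $\gamma=0$, compare $s_L$ with
$\epsilon s_U$. Since $Q_L\le D$ and $\mu s_U\sim\xi U(s_U)$,
\[
\mu s_L\le D(\epsilon s_U)+|\theta|+\epsilon\mu s_U
=\{\epsilon+o(1)\}\mu s_U,
\]
so $s_L/s_U\to0$. In either case the preceding paragraph gives \eqref{eq:R}.
At $\mu=\lambda(\alpha)$ we obtain $c_\alpha\to c^\ast$ and
$s_U\sim c^\ast\alpha$. By \eqref{eq:foc},
$A(\alpha)\sim\xi(c^\ast)^{-1-\xi}U(\alpha)=\xi g^\ast U(\alpha)$. Karamata's
theorem gives $W(\alpha)\sim A(\alpha)/\xi$.

In case (c), $-Q_j'(s_j)=\mu$. Hence, for some $L_0$ and all large $\mu<\mu'$,
the ratio $s_j(\mu)/s_j(\mu')$ lies between $(\mu'/\mu)^{1/L_0}$ and
$(\mu'/\mu)^{L_0}$. The same bounds hold for $s_L+s_U$, whose inverse is
$\lambda$ by Lemma \ref{lem:duality}(ii). This proves \eqref{eq:S}. \qed

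\subsection*{S3\quad Proof of Theorem \ref{thm:main}}

We begin with (b). For a valid $C$, \eqref{eq:identity} gives
$0\le\E\Delta(C)\le\Ex(C)$. If $\Ex(C)\to0$, Lemma \ref{lem:margin} with
$\delta\to0$ sufficiently slowly gives $\E d(C)\to0$. Since $e(J)\sim\alpha$,
the first two limits follow, and \eqref{eq:identity} gives the third.

In (a), the lower bound follows from Proposition \ref{prop:validity}. The rest
takes five steps, throughout which $k$ is large and $\alpha$ is small.

\medskip\noindent
\emph{Step 1: a regular event.}
Let $Z$ be the supremum of $|\eh_j(I)-e_j(I)|/\alpha$ and
$|\et_j(I)-e_j(I)|/\alpha$ over both $j$ and all $I$ with $e_j(I)\le3\alpha$.
Lemma \ref{lem:empirical} gives
\begin{equation}
\label{eq:Z}
\pr(Z>z)\le16\exp(-kz^2/12)\qquad(0<z\le1).
\end{equation}
Work on $\G=\{Z\le\zeta/8\}$. Every candidate has $e_j\le3\alpha$, since
otherwise $\eh_j\ge(3-Z)\alpha>K/n$. Almost surely there are no ties, so
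$\eh(I_0)=2K/n$ and $\eh(I_M)=0$. Hence
\[
m\et(I^\dagger)\ge m\alpha(1+\zeta-4Z)\ge h,\qquad
m\et(I_M)\le4Zm\alpha<h .
\]
Both $I_{\ih-1}$ and $I_\ih$ are therefore candidates containing $I^\dagger$.
Also $m\et_j(I^\dagger)\le m\widehat\alpha_j-3\zeta m\alpha/4<h_j$, so
$H^-\subseteq I^\dagger$. Consequently $\widehat C\subseteq C^0$ on $\G$.

Let $\rh$ be the law of $C^0$ given both samples. The definition of
$\widehat p$ gives
\begin{equation}
\label{eq:level}
\et(\rh)=(h-1+\widehat p)/m=\alpha\{1+O(k^{-2/3})\}.
\end{equation}
An interval with $e\le3\alpha/2$ has $\eh_j\le K/n$ for both $j$, so it
contains a candidate with the same value of $\eh$. By \eqref{eq:inverse}, this
applies to both atoms of $\rho_s$ when $|s/\alpha-1|\le4\zeta$. The two atoms
of $\rh$ minimize \eqref{eq:criterion} at a common price $\widehat\mu>0$. Thus
$|\rh|+\widehat\mu\eh(\rh)\le W(s)+\widehat\mu\eh(\rho_s)$, and for these $s$,
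\begin{equation}
\label{eq:comparison}
\eh(\rho_s)\le\eh(\rh)\quad\text{implies}\quad|\rh|\le W(s).
\end{equation}

\medskip\noindent
\emph{Step 2: a deterministic inequality.}
Define
\[
\nu(I)=\frac{(\eh-e)(I)-(\eh-e)(J)}{\alpha},\qquad
V=\sup_I\{|\nu(I)|-\Delta(I)/2\},
\]
where the supremum is over intervals with $e_L,e_U\le3\alpha$. Offset suprema
of this kind are familiar in learning theory \citep{liang2015}. We have
$0\le V\le4Z$, and the bound $|\nu|\le\Delta/2+V$ extends to mixtures. For
$|v|\le4\zeta$, put
\[
B(v)=\Delta(\rho_{\alpha+\alpha v})
=\int_0^v\{1-\lambda(\alpha+\alpha t)/\lambda(\alpha)\}\,dt .
\]
Uniformly in this range, $0\le B(v)\le o(1)|v|$ under \eqref{eq:R}, and
$B(v)\lesssim v^2$ under \eqref{eq:S}.

On $\G$, let $u=e(\rh)/\alpha-1$ and $w=u+\nu(\rh)$. By \eqref{eq:level},
$|u|\le2Z+O(k^{-2/3})$, so $|w-V|\le10Z+O(k^{-2/3})\le2\zeta$. The intermediate
value theorem gives a $v$ with
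\begin{equation}
\label{eq:v}
v+B(v)/2=w-V,\qquad |v|\le2|w-V|\le20Z+O(k^{-2/3}).
\end{equation}
For $s=\alpha+\alpha v$,
\[
\{\eh(\rho_s)-\eh(\rh)\}/\alpha=v+\nu(\rho_s)-w\le v+B(v)/2+V-w=0 .
\]
By \eqref{eq:comparison} and \eqref{eq:identity}, $\Delta(\rh)-u\le B(v)-v$.
Since $u\le w+\Delta(\rh)/2+V$ and $w-v=B(v)/2+V$, we conclude that
\begin{equation}
\label{eq:key}
\Delta(\rh)\le3B(v)+4V\qquad\text{on }\G .
\end{equation}

\medskip\noindent
\emph{Step 3: expectations.}
By Lemma \ref{lem:margin},
$V\le\delta\eta(\delta)/2+\sup_I\{|\nu(I)|-\delta d(I)/2\}$. Each endpoint of
$I$ lies on one of the two sides of the corresponding endpoint of $J$. The last
supremum is therefore at most $\alpha^{-1}$ times a sum of four suprema to
which Lemma \ref{lem:empirical} applies with $\vartheta=\delta/2$. Each has
mean at most $8/(n\delta)$, so
\[
\E V\le\delta\eta(\delta)/2+32/(k\delta)\qquad(0<\delta\le1/4).
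\]
Taking $\delta=xk^{-1/2}$ gives $\limsup k^{1/2}\E V\le32/x$ for every fixed
$x>0$. Hence $\E V=o(k^{-1/2})$. Under \eqref{eq:S}, the choice
$\delta=k^{-1/3}$ gives $\E V=O(k^{-2/3})$. By \eqref{eq:Z} and \eqref{eq:v},
$\E(v^21_\G)=O(1/k)$. Now \eqref{eq:key} yields
\begin{equation}
\label{eq:Delta}
\E\{\Delta(C^0)1_\G\}=o(k^{-1/2}),\qquad
\E\{\Delta(C^0)1_\G\}=O(k^{-2/3})\ \text{ under \eqref{eq:S}}.
\end{equation}

\medskip\noindent
\emph{Step 4: coverage and the exceptional event.}
We have $\widehat C\subseteq C^0$ on $\G$, and $\widehat C\subseteq H^+$
always. By \eqref{eq:identity},
\begin{equation}
\label{eq:three}
\Ex(\widehat C)\le\E\{\Delta(C^0)1_\G\}
+\E\Big[\Big\{1-\frac{e(C^0)}{\alpha}\Big\}1_\G\Big]
+\E\Big[\frac{\{|H^+|-W(\alpha)\}_+}{A}1_{\G^c}\Big].
\end{equation}
Let $\mathcal B$ be the event that $\G$ fails for some choice of $m$ of the
$m+1$ calibration and test responses as the calibration sample. Then
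$\mathcal B\in\mathcal A$. Replacing one response changes $Z$ by at most $1/k$,
so $\G^c\subseteq\mathcal B\subseteq\{Z>\zeta/8-1/k\}$. By \eqref{eq:exact} and
\eqref{eq:Z}, the second term in \eqref{eq:three} is at most
\[
1-\frac{\pr(Y_{\rm new}\notin C^0,\ \mathcal B^c)}{\alpha}
=1-\frac{h\,\pr(\mathcal B^c)}{(m+1)\alpha}=O(k^{-2/3}).
\]

For the third term, $\beta_j=e_j(H^+)$ has the beta distribution with
parameters $\ell$ and $m+1-\ell$. Put $\beta=\min(\beta_L,\beta_U,\alpha)$. By
\eqref{eq:inverse}, both atoms of $\rho_{\beta/2}$ have $e<\beta$, so they
contain $H^+$. For an integer $q>1+\xi$, convexity and Potter's bound give
\[
|H^+|-W(\alpha)\le W(\beta/2)-W(\alpha)\le\alpha\lambda(\beta/2)
\lesssim A(\alpha/\beta)^q .
\]
Since $\ell\ge m\alpha k^{-2/3}\ge k^{1/3}$, the formula for negative beta
moments gives
\begin{equation}
\label{eq:beta}
\E\{(\alpha/\beta_j)^{2q}\}\le\{m\alpha/(\ell-2q)\}^{2q}\le k^{2q}.
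\end{equation}
By the Cauchy--Schwarz inequality, the third term is
$O\{k^q\pr(\G^c)^{1/2}\}$. By \eqref{eq:Z}, this decays faster than any power
of $k$. Together with \eqref{eq:Delta}, these bounds prove both rates.

\medskip\noindent
\emph{Step 5: the tail-specific levels.}
Fix $t\in(1,3/2)$, and let $\widehat I$ be the member of the chain selected at
$\mu=\lambda(t\alpha)$. On $\G$, comparison with the candidate contained in
$J_\mu$ gives $|\widehat I|+\mu e(\widehat I)\le\phi(\mu)+4Z\mu\alpha$. Lemma
\ref{lem:margin} at level $t\alpha$ then gives
$e(\widehat I)=\{t+o(1)\}\alpha$. Thus $\eh(\widehat I)\ge(1+\zeta)\alpha$ and
$\widehat I\subseteq I^\dagger$. Letting $t\downarrow1$ shows that
$e(I^\dagger)\le e(J)+o(\alpha)$ on $\G$. On the other hand,
$I^\dagger\subseteq C^0$ on $\G$, and $d(C^0)=\op(1)$ by \eqref{eq:Delta} and
Lemma \ref{lem:margin}. So $e_j(I^\dagger)\ge e_j(J)-\op(\alpha)$ for both $j$.
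The two bounds force $e_j(I^\dagger)=e_j(J)+\op(\alpha)$, and hence
$\widehat\alpha_j=e_j(J)+\op(\alpha)$. \qed

\subsection*{S4\quad Proof of Theorem \ref{thm:lower}}

In this proof $k=N\alpha$. Take $r=\max(\varepsilon_N,k^{-1/3})$ for (a) and
$r=k^{-1/3}$ for (b), and put
\[
w=r\alpha,\qquad\delta=(kr)^{-1/2},\qquad\mu=\alpha^{-1-\xi},\qquad
t_j=c_j\alpha .
\]
Then $r\to0$, $\delta\to0$ and $Nw\delta^2=1$. For $F\in\mathcal F$,
\eqref{eq:doa} holds with $a_j(s)=c_j^{1+\xi}s^{-\xi}$, so \eqref{eq:foc} gives
$A(\alpha)\sim\mu\alpha$. Since $\delta r=(r/k)^{1/2}$, it suffices to find one
$F\in\mathcal F$, satisfying \eqref{eq:S} in case (b), with
\begin{equation}
\label{eq:target}
\limsup_N\{\E|C_N|-W(\alpha)\}/(\delta\mu w)>0 .
\end{equation}

\medskip\noindent
\emph{Step 1: a perturbation at one level.}
Let $Q_j^0(s)=\int_s^{1/2}(x/c_j)^{-1-\xi}dx$ and $P_j^0(s)=Q_j^0(s)+\mu s$.
The function $P_j^0$ is convex with minimum at $t_j$. On the window
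$|s-t_j|\le2w$, its second derivative is $\{1+\xi+o(1)\}\mu/t_j$. In case (b),
where $\delta=r$, set $P_j=P_j^0$. In case (a), set
\[
P_j(s)=\max\{P_j^0(s),P_j^0(t_j-w),P_j^0(t_j+w)\}-\delta\mu(w-|s-t_j|)_+ .
\]
In both cases, for large $N$, $P_j$ equals $P_j^0$ outside the window and has
derivative $o(\mu)$ inside it. It is nonincreasing up to $t_j$ and
nondecreasing afterwards. For $|s-t_j|<w$,
\begin{equation}
\label{eq:shape}
|P_j'(s)|\lesssim\delta\mu,\qquad
P_j(s)-P_j(t_j)\gtrsim\delta\mu(s-t_j)^2/w .
\end{equation}

Fix a smooth $\psi$ that equals one on $[-1/2,1/2]$ and vanishes outside
$(-1,1)$. Fix a small $b\in(0,1/4]$ with $b|\psi'|\le1/2$. For $\omega=\pm1$,
put $\omega_U=\omega$ and $\omega_L=-\omega$, and define
\[
P_j^\omega(s)=P_j[s-\omega_jbw\psi\{(s-t_j)/w\}],\qquad
Q_j^\omega(s)=P_j^\omega(s)-\mu s .
\]
The change of variable is an increasing bijection of $[t_j-w,t_j+w]$ and the
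identity elsewhere. So $P_j^\omega$ is minimized at $t_j+\omega_jbw$, and these
two levels sum to $\alpha$. The derivative of $Q_j^\omega$ is $-\mu\{1+o(1)\}$
on the window and $-\mu\{1+O(\delta)\}$ for $|s-t_j|<w$. In case (b), its
second derivative is $P_j''(1-\omega_jb\psi')^2-\omega_jbP_j'\psi''/w$. Since
$|P_j'|/w\lesssim\mu/\alpha$, this is positive and of exact order $\mu/\alpha$
when $b$ is small enough.

\medskip\noindent
\emph{Step 2: one distribution for all levels.}
Choose a subsequence $N_i$ along which $\mu_{i+1}\ge4\mu_i$, the windows in
each tail are disjoint subsets of $(0,1/2)$, and
$-(Q_j^\pm)'\in(\mu_i/2,2\mu_i)$ on window $i$. Given signs
$\boldsymbol\omega=(\omega^{(1)},\omega^{(2)},\ldots)$, let $Q_j$ equal the
perturbation with sign $\omega^{(i)}$ on window $i$, and $Q_j^0$ elsewhere.
These are the tail quantile functions of a distribution
$F_{\boldsymbol\omega}\in\mathcal F$ with median zero. In case (b), it
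satisfies \eqref{eq:S} by Proposition \ref{prop:classes}(c).

Fix a large $i$ and suppress it from the notation. The other windows do not
change the sign of $Q_j'+\mu$. Hence $Q_j(s)+\mu s$ is still monotone on either
side of $t_j+\omega_jbw$, and the $\mu$-optimal interval has miscoverage
exactly $\alpha$. Therefore $W(\alpha)=\phi(\mu)-\mu\alpha$, and validity gives
\begin{equation}
\label{eq:loss}
\E|C_N|-W(\alpha)\ge\E\mathcal L(C_N),\qquad
\mathcal L(I)=|I|+\mu e(I)-\phi(\mu)\ge0 .
\end{equation}

\medskip\noindent
\emph{Step 3: testing.}
Fix all signs except the $i$th, and write $F_\pm$ and $\mathcal L_\pm$ for the
two distributions and losses. An interval that omits zero has both losses at
least $\mu/4$. Now let $I$ contain zero. The two upper quantile functions differ
by $O(\delta\mu w)$, and only where their slopes are of order $\mu$. The upper
miss probabilities $s_\pm$ of $I$ under $F_\pm$ thus differ by
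$O(\delta w)=o(w)$. For at least one sign, $s_\pm$ is then at distance at least
$bw/2$ from the minimizer $t_U\pm bw$. By \eqref{eq:shape} and monotonicity,
there is a constant $b_1>0$ such that
\[
\max\{\mathcal L_+(I),\mathcal L_-(I)\}\ge b_1\delta\mu w
\qquad\text{for every interval }I .
\]

The densities of $F_\pm$ agree outside two intervals of total probability $4w$,
on which their ratio is $1+O(\delta)$. Their chi-squared divergence is
$O(w\delta^2)=O(1/N)$. The Kullback--Leibler divergence $\mathrm{KL}$ of the
$N$-fold products is therefore bounded, and the products have overlap at least
$\exp(-\mathrm{KL})/2$ \citep[Lemma 2.6]{tsybakov2009}. Let
$p_i(\boldsymbol\omega)$ be the probability under $F_{\boldsymbol\omega}$ that
$\mathcal L(C_N)\ge b_1\delta\mu w$. Its average over the $i$th sign is thus at
least a constant $b_2>0$, uniformly in large $i$ and in the other signs.

Following the method for individual lower bounds of \citet{antos2000}, draw the
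signs independently and uniformly. Since $p_i\le1$, Fatou's lemma gives
$\E\{\limsup_ip_i(\boldsymbol\omega)\}\ge b_2$. Some $\boldsymbol\omega$
therefore has $\limsup_ip_i(\boldsymbol\omega)\ge b_2$, and \eqref{eq:loss}
proves \eqref{eq:target}. \qed

\subsection*{S5\quad Proof of Proposition \ref{prop:comparison}}

(a) Let $\beta$ and $\beta'$ be the probabilities above the selected upper
calibration and fitting order statistics. The upper miss probability is
$\beta-(\beta-\beta')_+$. Given the fitting sample, $\beta$ has mean at most
$\alpha_U$, and the lower miss probability has mean at most $\alpha_L$. By
\eqref{eq:identity}, $\Ex(C^{\rm FW})\ge\E(\beta-\beta')_+/\alpha$. The
variables $\beta$ and $\beta'$ are order statistics of rank $k\widehat c+O(1)$
in two independent uniform samples. By the representation through exponential
partial sums and Donsker's theorem, the two normalized tail quantile processes
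converge weakly, in the locally uniform topology, to independent Brownian
motions. The theorem of \citet{wang2026} gives $\widehat c\to c^\ast$ in
probability. Hence $k^{1/2}(\beta-\beta')/\alpha$ converges in distribution to
$N(0,2c^\ast)$, whose positive part has mean $(c^\ast/\pi)^{1/2}$. Fatou's
lemma gives the claim.

(b) Enlarge $\varepsilon_n$ so that $k^{-1/2}+\alpha^\xi=o(\varepsilon_n)$.
Take a subsequence with $1+4\xi\varepsilon_i\le2^\xi$ and
$\alpha_{i+1}\le\alpha_i/2$. Reading an empty maximum as zero, put
\[
U(s)=\max\Big\{s^{-\xi},\
\max_{i:\alpha_i>s}(1+4\xi\varepsilon_i)\alpha_i^{-\xi}\Big\}-s\qquad(0<s<1).
\]
This strictly decreasing function defines a continuous distribution on
$[0,\infty)$. It has $U(s)\sim s^{-\xi}$ and satisfies \eqref{eq:side} with
$\xi_L=0$. Along the subsequence, $W(\alpha)\le U(\alpha)\le\alpha^{-\xi}$ and
$A(\alpha)\sim\xi\alpha^{-\xi}$. Under any allocation, the lower endpoint is at
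most the calibration median, which has bounded mean. The upper endpoint is at
least $U(\beta)$, where $\beta$ is the uniform order statistic of rank
$\lfloor(m+1)\alpha\rfloor$. Moreover,
\[
\alpha^\xi U(\beta)\ge(\alpha/\beta)^\xi
+\{1+4\xi\varepsilon_n-(\alpha/\beta)^\xi\}_+1(\beta<\alpha)-\alpha^\xi .
\]
The first term has mean at least one by Jensen's inequality. Since
$\beta/\alpha=1+\op(\varepsilon_n)$ and $\pr(\beta<\alpha)\to1/2$, the second
has mean at least $\{2\xi-o(1)\}\varepsilon_n$. Hence
$\Ex\ge\{2-o(1)\}\varepsilon_n$ along the subsequence, uniformly over
allocation rules.

(c) Let $n_1=16$ and $n_{i+1}=n_i^4$. For $0<s\le1/2$, put
\[
U(s)=1/s-2,\qquad Q_L(s)=1/2-s+\max\{n_i^{3/4}:n_i<1/s\}.
\]
Take $n=n_i$. Consider the event that no fitting response and at least two
calibration responses have $F(Y)<1/n$. Its probability tends to
$\exp(-1)\{1-2\exp(-1)\}>0$. The following statements hold on this event, apart
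from a set of vanishing probability. All fitted lower endpoints lie in
$[-1-n^{3/16},0]$. Changing $\alpha_L$ from $1/(n+1)$ to $3/(n+1)$ or more
raises the fitted upper endpoint by at least the adjacent spacing. That spacing
is asymptotically $n^{-1}\alpha^{-2}=n^{1/3}$ times a standard exponential
variable, so it exceeds $1+n^{3/16}$. The rule therefore selects
$(n+1)\alpha_L<3$, and the lower calibration rank is at most two. The lower
endpoint is then below $-n^{3/4}$ and the upper endpoint is positive. Thus
$|C^{\rm FW}|/U(\alpha)\ge n^{1/12}$.

The length bounds in (b) and (c) use only the calibration order statistics, so
they apply to the signed variant. \qed

\subsection*{S6\quad Proof of Theorem \ref{thm:covariates}}

Write $\bar U=\bar U(\alpha)$. By \eqref{eq:proportional} and regular
variation, for each $r>0$,
\begin{equation}
\label{eq:conditional}
\alpha^{-1}\pr(\pm Y>r\bar U\mid X)\to a_\pm(X)r^{-1/\xi}\quad\text{in }L^1 .
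\end{equation}

For the lower bound, let $\mu=\xi\Lambda^{1+\xi}\bar U/\alpha$ and
$\phi_x=\inf_I\{|I|+\mu\,\pr(Y\notin I\mid X=x)\}$. Validity gives
$\E|C(X_{\rm new})|\ge\E\phi_X-\mu\alpha$. Every subsequence has a further
subsequence along which \eqref{eq:conditional} holds for almost every $x$ and
all rational $r$. Fix such an $x$. Intervals $[-r_-\bar U,r_+\bar U]$ with
criterion $O(\bar U)$ have conditional miscoverage $O(\alpha)$, so they
eventually contain a fixed conditional median. The $r_\pm$ are then bounded,
with nonnegative limit points. Approximating these limit points from above by
rationals gives
\begin{align*}
\liminf\phi_x/\bar U
&\ge\sum_\pm\inf_{r>0}\{r+\xi\Lambda^{1+\xi}a_\pm(x)r^{-1/\xi}\}\\
&=(1+\xi)\Lambda^\xi\{a_+(x)^\kappa+a_-(x)^\kappa\}.
\end{align*}
Fatou's lemma yields the bound
$(1+\xi)\Lambda^{1+\xi}-\xi\Lambda^{1+\xi}=\Lambda^{1+\xi}$.

For attainment, put $r_\pm^\ast=\Lambda^\xi a_\pm^\kappa$. Then
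$\E\sum_\pm r_\pm^\ast=\Lambda^{1+\xi}$ and
$\E\sum_\pm a_\pm(r_\pm^\ast)^{-1/\xi}=1$, where terms with $a_\pm=0$ are zero.
Given $\epsilon>0$, let $r_\pm$ be $\epsilon$ plus the conditional mean of
$r_\pm^\ast$ on a fixed dyadic partition. By martingale and dominated
convergence, $\E\sum_\pm a_\pm r_\pm^{-1/\xi}<1$ if the partition is fine
enough. By \eqref{eq:conditional}, the band
$I^\circ=[-r_-\bar U,r_+\bar U]$ then has $\limsup e(I^\circ)/\alpha<1$. It is
eventually constant on each of the $T$ cells.

Define $Z$ as in Section S3, now over the $2T$ cell tails. Let $\G$ be the
event that $Z\le\zeta$ and that every fitting cell proportion is within
$T^{-2}$ of its mean. Lemma \ref{lem:empirical} and Hoeffding's inequality give
$\pr(\G^c)\le18T\exp(-k^{1/2}/12)$. On $\G$, each cell tail of a candidate or
of $I^\circ$ has probability at most $3\alpha$, as before. For these bands,
$\eh$ and $\et$ are therefore within $2T\zeta\alpha=o(\alpha)$ of $e$. The
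narrowest candidate excludes at least $K$ fitting responses, and the widest
excludes none. Hence $\rh$ is supported on two consecutive members of the
chain, and \eqref{eq:level} gives $\eh(\rh)=\alpha\{1+o(1)\}\ge\eh(I^\circ)$.

The band $I^\circ$ contains a candidate with the same $\eh$. As in
\eqref{eq:comparison}, the weighted length of $\rh$ is thus at most that of
$I^\circ$. On $\G$, each weight exceeds its cell probability by an amount in
$[0,2T^{-2}]$. The mean length of $\rh$ is therefore at most
$\bar U\{\Lambda^{1+\xi}+2\epsilon+O(1/T)\}$. Finally,
$|H^+|\le2\bar U(\beta)$, where $\beta$ is the uniform order statistic of rank
$\ell$ associated with the absolute calibration responses. Potter's bound,
\eqref{eq:beta} and the Cauchy--Schwarz inequality give
$\E(|H^+|1_{\G^c})=o(\bar U)$. Let $\epsilon\downarrow0$. \qed

\end{document}
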